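# Storing Data Efficiently in Multithreshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A *$k$-threshold function* classifies points of $\mathbb{R}^n$ by their position relative to $k$ parallel hyperplanes. For large $k\le n/\ln n$, counting shows that such functions cannot fit arbitrary binary labels on many more than $n\log_2k$ points. We ask how much of this capacity an efficient algorithm can use, and we show that asymptotically it can use all of it. We give a deterministic polynomial-time algorithm which, for almost all sets of $(1-o(1))\,n\log_2k$ Boolean points and for every labelling of them, finds a $k$-threshold function making no errors. Here $o(1)\to0$ as $k\to\infty$. For multivalued or unbalanced labels, the optimal rate is determined by the entropy of the labels, and the algorithm attains this too. The method combines an incremental procedure, which stores information at successively finer scales, with linear programming.

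## 1 Introduction

A multithreshold function computes a weighted sum of its inputs and compares it with several thresholds. Anthony [1] studied *consistent hypothesis finders* for these functions: algorithms which, given labelled points, produce a function agreeing with all the labels. When each label names the region containing its point, he showed that either linear programming or a perceptron-like procedure will do. When different regions share a label, the algorithm must also decide which region each point should occupy, and he left open whether this can be done efficiently.

The sample complexity bound in [1] contains a term of order $n\log k$. It comes from a count which leaves room for each weight to carry $\log_2k$ bits of information about the sample. This suggests a question that does not seem to have been considered: *can an efficient algorithm put that much information into the weights?* Equivalently, given $m$ typical points with arbitrary labels, how few thresholds does a polynomial-time algorithm need in order to fit them?

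One might expect efficient methods to stop at $m=O(n+k)$, the order of the number of parameters. We show instead that $2^{(1+o(1))m/n}$ thresholds suffice, where $o(1)\to0$ as $m/n\to\infty$. The exponent cannot be improved even by exhaustive search. For example, a single unit with $\sqrt n$ thresholds can be trained in polynomial time to store $(\frac12-o(1))\,n\log_2n$ arbitrary binary labels.

Section 2 states the results and relates them to earlier work. Section 3 identifies the properties of the points that we need. Section 4 describes two procedures for adjusting a weight vector, and Section 5 combines them. We end with some open questions.

## 2 Multithreshold functions and their capacity

### 2.1 Definitions

Fix a set $Y$ of $q\ge2$ labels. A ($Y$-valued) *$k$-threshold function* is specified by a weight vector $w\in\mathbb{R}^n$, thresholds $\theta_1\le\dots\le\theta_k$, and labels $o_0,\dots,o_k\in Y$. Its value at $x$ is $o_j$, where $j$ is the number of thresholds not exceeding $\langle w,x\rangle$.

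We represent Boolean points as elements of $\{-1,1\}^n$; an affine change of variables converts these to $\{0,1\}^n$. Throughout, there are $m$ points $x_1,\dots,x_m$, and $\alpha=m/n$. If label $j$ occurs with relative frequency $p_j$ in a labelling $y\in Y^m$, the *entropy* of $y$ is $H(y)=-\sum_jp_j\log_2p_j$.

We always assume that $\alpha\le(\ln n)^2$, so that $n$ is large whenever $\alpha$ is. Asymptotic notation refers to $\alpha\to\infty$, uniformly in $n$ and in the data. Implied constants may depend on $q$ and on the fixed accuracy parameters $\epsilon$ and $\delta$.

### 2.2 The counting bound

The number of ways to assign region numbers $0,\dots,k$ to $m$ given points using $k$ parallel hyperplanes is at most $2\sum_{i=0}^{n+k-1}\binom{mk-1}{i}$; see [1, 2]. For $\alpha\ge2$ and $k\ge1$, the number of labellings realized by $k$-threshold functions is therefore at most
$$2q^{k+1}(e\alpha k)^{n+k}.\tag{1}$$

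**Theorem 2.1** *Let $\epsilon>0$ and let $\alpha$ be sufficiently large. Fix any $m$ points, and consider the labellings with given label frequencies, of entropy $H$. If*
$$1\le k\le\min\{2^{(H-\epsilon)\alpha},\ n/\ln n\},$$
*then $k$-threshold functions realize at most a proportion $2^{-\epsilon m/2}$ of these labellings.*

**Proof:** The binary logarithm of (1) is at most $(H-\epsilon+o(1))m$, whereas there are at least $(m+1)^{-q}2^{Hm}$ labellings with the given frequencies. $\square$

### 2.3 Attaining the bound efficiently

Our main result is the following.

**Theorem 2.2** *For each $q\ge2$ and $\epsilon>0$, there are a constant $\alpha_0$ and a deterministic polynomial-time algorithm with the following property. Suppose that $\alpha_0\le\alpha\le(\ln n)^2$ and that $x_1,\dots,x_m$ are drawn independently and uniformly from $\{-1,1\}^n$. Then, with probability at least $1-n^{-1/2}$, for every labelling $y\in Y^m$ the algorithm returns a $k$-threshold function consistent with $y$, where*
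$$k\le2^{(H(y)+\epsilon)\alpha}.$$

The labels may thus be chosen by an adversary who has seen the points. Taking $q=2$, and using (1) for the converse, we obtain the statement in terms of capacity.

**Corollary 2.3** *For each $\epsilon\in(0,1)$ there is $k_0$ such that the following hold whenever $k_0\le k\le n/\ln n$.*

*(i) With probability at least $1-n^{-1/2}$, every binary labelling of $\lfloor(1-\epsilon)n\log_2k\rfloor$ random Boolean points can be fitted by a $k$-threshold function in polynomial time.*

*(ii) On any $\lceil(1+\epsilon)n\log_2k\rceil$ points, $k$-threshold functions realize at most a proportion $2^{-n}$ of the binary labellings.*

For $k=1$ and points in general position, Cover [10] showed that about $2n$ random labels can be stored, and linear programming finds the weights. Capacity for several thresholds has been studied by enumeration in [20, 17, 16, 2]. We know of no earlier polynomial-time procedure proved to store more than $O(n+k)$ arbitrary binary labels on such points.

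The closest algorithmic work is that of Montanari and Zhou [15] and of Huang, Sellke and Sun [13]. For Gaussian points and fixed $\alpha$, they characterize, by stochastic control problems, the limiting distributions of the projections $\langle w,x_i\rangle$ that message-passing and Lipschitz algorithms can produce. Those characterizations do not themselves say whether the counting bound is attainable, and a limiting distribution does not control the last $o(m)$ points. We do not use their results.

In the opposite direction, Benedetti *et al.* [5] study units with binary weights, equally spaced thresholds and alternating labels. They give evidence that the efficiently attainable capacity of these units tends to zero as the thresholds become denser. Our weights are real, and the algorithm chooses the thresholds.

## 3 Three properties of random points

Fix $\delta\in(0,1/24]$, and put
$$L=(\ln\alpha)^2,\qquad r=\lceil n/L\rceil.$$
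Let $X$ be the $m\times n$ matrix whose rows are the $x_i$. For $d\in\mathbb{R}^m$, define
$$M(d)=\sum_{i=1}^md_i\,(x_ix_i^T-I),$$
a symmetric matrix with zero diagonal. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 3.1** *There is $\kappa=\kappa(\delta)\in(0,1/4]$ such that, for large $\alpha$, the following hold with probability at least $1-n^{-1/2}$.*

*(P1) If $\lambda\in\mathbb{R}^m$ has at most $2r$ non-zero entries, then $\frac12\sqrt n\,\|\lambda\|\le\|X^T\lambda\|\le\frac32\sqrt n\,\|\lambda\|$.*

*(P2) For every $d$, we have $\|M(d)\|_F\le2n\|d\|$.*

*(P3) For every $d$ with $\|d\|_\infty\le\|d\|/(L\sqrt n)$, at least $\kappa n$ eigenvalues of $M(d)$ are at least $2(1-\delta)\sqrt n\,\|d\|$.*

**Proof:** Property (P1) is the restricted isometry property. By [4, Theorem 5.2], there are absolute constants $c_1,c_2>0$ such that it holds with probability at least $1-2e^{-c_2n}$, provided $2r\le n$ and $2r\ln(m/2r)\le c_1n$. Here $2r\ln(m/2r)=O(n/\ln\alpha)$.

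For (P2), note that $\|M(d)\|_F^2=(n^2-n)\|d\|^2+d^T\Gamma d$, where $\Gamma$ has zero diagonal and, for $i\ne j$,
$$\Gamma_{ij}=\langle x_i,x_j\rangle^2-n=2\sum_{a<b}x_{ia}x_{ib}x_{ja}x_{jb}.$$
In the expansion of $\operatorname{tr}\Gamma^4$, a term with four distinct indices has expectation $16\binom n2$. Each of the $O(m^3)$ other terms has expectation at most $\mathbb{E}\,\Gamma_{12}^4=O(n^4)$. By Markov's inequality, the probability that $\|\Gamma\|>n^2$ is
$$O\big((m^4n^2+m^3n^4)/n^8\big)=O(\alpha^3/n).$$
Outside this event, (P2) holds.

For (P3), first fix a unit vector $d$ with $\|d\|_\infty\le1/(L\sqrt n)$, and let $W=M(d)/\sqrt n$. We use the moment method, as in [3]. The terms of $\operatorname{tr}M(d)^p$ correspond to closed walks $j_1i_1j_2i_2\dots j_pi_pj_1$ that alternate between columns and rows of $X$, with consecutive columns distinct. Such a term has expectation $\prod_td_{i_t}$ if every edge is used an even number of times, and zero otherwise.

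Suppose that a contributing walk visits $a$ columns and $b$ rows. It has at most $p$ distinct edges, so $a+b\le p+1$. Each of its rows is visited at least twice, so $2b\le p$. The walks of one such shape contribute to $n^{-1}\mathbb{E}\operatorname{tr}W^p$ an amount of absolute value at most
$$n^{-1-p/2}\,n^a\,\|d\|_\infty^{p-2b}\le L^{-(p-2b)}\,n^{a+b-p-1}.$$
This is $o(1)$ unless $b=p/2$ and $a=p/2+1$. In that case each row is visited exactly twice, between the same two columns, and the columns traverse a tree, using each edge twice. The number of these shapes is the Catalan number $C_{p/2}$, and each contributes $1+o(1)$. So the expected eigenvalue distribution of $W$ tends to the semicircle law on $[-2,2]$, uniformly in $d$.

Fix a smooth $f:\mathbb{R}\to[0,1]$ that is $0$ below $2-2\delta$ and $1$ above $2-\delta$. Let $4\kappa$ be its mean under the semicircle law. Then $Z=\operatorname{tr}f(W)$ satisfies $\mathbb{E}Z\ge3\kappa n$ for large $\alpha$.

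We next show that $Z$ is concentrated. Changing the sign of $x_{ij}$ changes $W$ by a matrix $\Delta$ with $\|\Delta\|_F^2\le8d_i^2$. In an eigenbasis, the second derivative of $\operatorname{tr}f(W+t\Delta)$ is a sum of the squared entries of $\Delta$, weighted by divided differences of $f'$. It is therefore at most $\|f''\|_\infty\|\Delta\|_F^2$ in absolute value. So $Z$ changes by
$$\operatorname{tr}(f'(W)\Delta)+O(d_i^2)=-\frac{4d_ix_{ij}}{\sqrt n}(Bx_i)_j+O(d_i^2),$$
where $B$ is $f'(W)$ with its diagonal replaced by zeros. Since $\|B\|\le2\|f'\|_\infty$, the squares of these changes sum, over all $i$ and $j$, to $O(\sum_id_i^2+n\sum_id_i^4)=O(1)$.

If, for a function of independent uniform signs, this sum of squares is everywhere at most $V$, then the function falls more than $t$ below its mean with probability at most $e^{-t^2/V}$ [6, Theorem 5.3]. Hence $Z\ge2\kappa n$ except with probability $e^{-c_3n^2}$, where $c_3=c_3(\delta)>0$.

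Finally, when (P2) holds, the Hoffman–Wielandt inequality gives
$$|Z(d)-Z(d')|\le\|f'\|_\infty\|M(d-d')\|_F\le2n\|f'\|_\infty\|d-d'\|.$$
The set of admissible unit vectors contains a net of radius $\kappa/(2\|f'\|_\infty)$ and size $e^{O(m)}$. As $m=o(n^2)$, a union bound gives $Z(d)\ge\kappa n$ for all admissible $d$, and this implies (P3). The failure probabilities sum to $O(\alpha^3/n)\le n^{-1/2}$. $\square$

From now on, $\alpha$ is large and $X$ is any sign matrix satisfying (P1)–(P3). Splitting a vector into $\lceil m/r\rceil$ blocks and applying (P1) to each, we also have
$$\|X\|^2\le\tfrac94\,n\lceil m/r\rceil\le4mL.\tag{2}$$

## 4 Adjusting the weights

### 4.1 An incremental procedure

The first procedure moves the projections of the points so that a fixed oscillating function of them becomes correlated with a prescribed vector $c$. Let
$$J=\lceil L/\delta\rceil,\qquad\xi_a=Le^{\delta a},\qquad\varphi(z)=\sum_{a=1}^J\cos(\xi_az).$$
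Because the frequencies are in geometric progression, the objective resembles a logarithmically correlated random landscape [12]. We climb it by short orthogonal steps along leading eigenvectors of a Hessian, an idea introduced by Subag [18] for spin glasses. Points that move too far are frozen, as in the walk of Lovett and Meka [14].

Let $\Omega$ consist of the numbers $\xi_a+\xi_b$ and the non-zero numbers $|\xi_a-\xi_b|$, for $1\le a,b\le J$. Then $|\Omega|\le J^2$, and $\delta L\le\omega\le n$ for every $\omega\in\Omega$. For $\tau\in[0,1]$ and $z\in\mathbb{R}^m$, put
$$F=\sum_ic_i\sum_ae^{-\tau\xi_a^2/2}\cos(\xi_az_i),\qquad E_\omega=e^{-\tau\omega^2/2}\sum_ic_i^2\cos(\omega z_i).$$
As $\tau$ decreases to $0$, we shall increase $F$ while keeping every $E_\omega$ small. Define vectors $d$ and $d^\omega$, depending on $(\tau,z)$, by
$$d_i=-c_i\sum_a\xi_a^2e^{-\tau\xi_a^2/2}\cos(\xi_az_i),\qquad d_i^\omega=c_i^2\cos(\omega z_i).$$
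With $\eta=n^{-14}$, the procedure is as follows.

```
Procedure WALK(s, c)

v := 0
for τ := 1, 1−η, ..., η do
    z := s + Xv
    take orthonormal eigenvectors for the ⌈κn⌉ largest eigenvalues of M(d)
    let U be the set of vectors in their span that are orthogonal to
        v,
        the gradients with respect to v of F and of every E_ω,
        and every x_i for which |<v, x_i>| ≥ α
    from an orthonormal basis of U, choose u minimizing Σ_ω (uᵀ M(d^ω) u)²
    v := v + √η u
return v
```

**Lemma 4.1** *Let $s\in\mathbb{R}^m$ and $c\in[-1,1]^m$, with $\|c\|\ge L^{14}\sqrt n$. Then $v=\mathrm{WALK}(s,c)$ satisfies $\|Xv\|_\infty\le2\alpha$, and $z=s+Xv$ satisfies*
$$\sum_ic_i\varphi(z_i)\ge(1-4\delta)J\sqrt{\delta n}\,\|c\|,\qquad\sum_ic_i^2\varphi(z_i)^2\le(1+\delta)\frac J2\|c\|^2.$$

**Proof:** Each step is orthogonal to the current $v$, so $\|v\|\le1$ throughout. By (2), at most $4mL/\alpha^2=o(n)$ points are frozen. Since also $J^2+2=o(n)$, we have $\dim U\ge\kappa n/2$. A step changes $\langle v,x_i\rangle$ by at most $\sqrt{\eta n}\le1$, so $\|Xv\|_\infty\le\alpha+1$.

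*The effect of one step.* Let $g(\tau,z)=e^{-\tau\omega^2/2}\cos(\omega z)$, where $0\le\omega\le n$. For $|b|\le\sqrt n$, Taylor expansion gives
$$g(\tau-\eta,z+\sqrt\eta\,b)-g(\tau,z)=\sqrt\eta\,b\,g_z+\frac\eta2(b^2-1)g_{zz}+O(\eta n^{-5/2}).$$
We apply this with $b=\langle u,x_i\rangle$. The first-order terms in $F$ and $E_\omega$ vanish by the definition of $U$. So one step changes $F$ and $E_\omega$ by
$$\frac\eta2\,u^TM(d)u\qquad\text{and}\qquad-\frac{\eta\omega^2}2e^{-\tau\omega^2/2}\,u^TM(d^\omega)u\tag{3}$$
respectively, apart from errors whose total over all steps is $O(mJn^{-5/2})=o(1)$.

*The $E_\omega$ stay small.* For any matrix $A$, the sum of $(u^TAu)^2$ over an orthonormal family is at most $\|A\|_F^2$. As $\|d^\omega\|\le\|c\|$, property (P2) shows that the chosen $u$ has
$$\sum_\omega\big(u^TM(d^\omega)u\big)^2\le\frac{4J^2n^2\|c\|^2}{\kappa n/2}.$$
Thus $|u^TM(d^\omega)u|=O(L\sqrt n\,\|c\|)=O(L^{-13}\|c\|^2)$. The factors $\frac12\eta\omega^2e^{-\tau\omega^2/2}$ in (3) sum to at most $1$ over all steps, and initially $|E_\omega|\le e^{-\delta^2L^2/2}\|c\|^2$. At all times, therefore,
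$$|E_\omega|\le L^{-12}\|c\|^2.\tag{4}$$
Expanding $\varphi^2$ and using (4) at $\tau=0$ gives
$$\sum_ic_i^2\varphi(z_i)^2\le(J/2+J^2L^{-12})\|c\|^2,$$
which proves the second inequality of the lemma.

*The size of $d$.* Write $t_a=\tau\xi_a^2$. Then
$$\tau^2\|d\|^2=\frac12\sum_{a,b}t_at_be^{-(t_a+t_b)/2}\sum_ic_i^2\big(\cos((\xi_a-\xi_b)z_i)+\cos((\xi_a+\xi_b)z_i)\big).$$
If $\omega=|\xi_a\pm\xi_b|$ is non-zero, then $\tau\omega^2\le2(t_a+t_b)$. By (4) and the inequality $\min\{1,x\}\le x^{1/4}$,
$$\Big|\sum_ic_i^2\cos(\omega z_i)\Big|\le\|c\|^2\min\{1,L^{-12}e^{\tau\omega^2/2}\}\le\|c\|^2L^{-3}e^{(t_a+t_b)/4}.$$
Since $te^{-t/4}$ is bounded and $J^2L^{-3}=o(1)$, it follows that
$$\tau^2\|d\|^2=\|c\|^2\Big(\frac12\sum_{a=1}^Jt_a^2e^{-t_a}+o(1)\Big).\tag{5}$$

Call a step *central* if $L/\xi_J^2\le\tau\le L^{-3}$. The numbers $\ln t_a$ are spaced $2\delta$ apart. As a function of $\ln t$, the expression $t^2e^{-t}$ is unimodal, with integral $1$ and maximum $4/e^2$. Hence
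$$\sum_{a\in\mathbb{Z}}t_a^2e^{-t_a}\ge\frac1{2\delta}-\frac4{e^2}.$$
At a central step, $t_0\le1/L$ and $t_J\ge L$, so the terms outside $1\le a\le J$ total $o(1)$. By (5), at such a step
$$\|d\|\ge\frac{(1-2\delta)\|c\|}{2\tau\sqrt\delta}.$$
Also $\|d\|_\infty\le J/\tau$, so $\|d\|_\infty/\|d\|\le J/\|c\|\le1/(L\sqrt n)$, and (P3) applies.

*The growth of $F$.* By (3) and (P3), a central step increases $F$ by at least
$$\eta(1-\delta)\sqrt n\,\|d\|\ge(1-3\delta)\frac{\sqrt n\,\|c\|}{2\sqrt\delta}\cdot\frac\eta\tau.$$
The sum of $\eta/\tau$ over the central steps is $2\delta J-O(\ln L)$.

At any other step, (P2) shows that the $\lceil\kappa n\rceil$th largest eigenvalue of $M(d)$ is at least $-\|M(d)\|_F/\sqrt{n/2}\ge-3\sqrt n\,\|d\|$. Moreover,
$$\|d\|\le\|c\|\sum_a\xi_a^2e^{-\tau\xi_a^2/2}=O\big(\|c\|\min\{1/\tau,\xi_J^2\}\big).$$
The sum of $\eta\min\{1/\tau,\xi_J^2\}$ over these steps is $O(\ln L)$. Together, then, they decrease $F$ by at most $O(\sqrt n\,\|c\|\ln L)$.

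Initially, $|F|\le\sqrt m\,\|c\|Je^{-L^2/2}=o(\sqrt n\,\|c\|)$. The final value of $F$, which is $\sum_ic_i\varphi(z_i)$, is therefore at least
$$(1-3\delta)J\sqrt{\delta n}\,\|c\|-O(\sqrt n\,\|c\|\ln L).$$
As $\ln L=o(J)$, this completes the proof. $\square$

### 4.2 Using linear programming

The incremental procedure needs $\|c\|$ to be large, so it cannot remove the last few errors. For these we use linear programming. The first lemma is a standard consequence of (P1), obtained by arguments of Candès, Romberg and Tao [8, 9].

**Lemma 4.2** *Let $b\in\mathbb{R}^m$, and let $S$ be a set of at most $r$ indices. Linear programming finds $u$ such that $\langle u,x_i\rangle=b_i$ for $i\in S$, and $|\langle u,x_i\rangle-b_i|\le4\|b\|/\sqrt r$ for $i\notin S$.*

**Proof:** It suffices to show that the constraints are feasible. Suppose that $X^T\lambda=0$. Arrange the indices outside $S$ in decreasing order of $|\lambda_i|$, and cut them into blocks $T_1,T_2,\dots$ of size $r$ (the last may be smaller). Each entry in $T_{j+1}$ has absolute value at most $\|\lambda_{T_j}\|_1/r$, so
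$$\sum_{j\ge2}\|\lambda_{T_j}\|\le\|\lambda_{S^c}\|_1/\sqrt r.$$
By (P1), $\|\lambda_{S\cup T_1}\|\le3\sum_{j\ge2}\|\lambda_{T_j}\|$. Thus $\|\lambda\|\le4\|\lambda_{S^c}\|_1/\sqrt r$.

If the constraints were infeasible, we could strictly separate the range of $X$ from the box they define. This would give $\lambda$ with $X^T\lambda=0$ and
$$\langle\lambda,b\rangle>4\|b\|\,\|\lambda_{S^c}\|_1/\sqrt r\ge\|b\|\,\|\lambda\|,$$
which is impossible. $\square$

The next lemma separates a chosen set of points from all the others. It does so by placing the chosen points at integers and pushing the others away from the integers.

**Lemma 4.3** *Given $s\in\mathbb{R}^m$ and a set $S$ of at most $r/64$ indices, we can find in polynomial time a vector $u=\mathrm{ISOLATE}(s,S)$ such that $\|Xu\|_\infty\le2$ and $z=s+Xu$ satisfies*
$$|z_i-z_j|\ge\frac1{2\alpha^2}\qquad(i\in S,\ j\notin S).$$

**Proof:** Applying Lemma 4.2 to vectors supported on $S$, we find $u_0$ and $u_1$ with these properties:

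- $s_i+\langle u_0,x_i\rangle$ is an integer for $i\in S$, and $\|Xu_0\|_\infty\le1/2$;
- $\langle u_1,x_i\rangle=1$ for $i\in S$, and $|\langle u_1,x_i\rangle|\le1/2$ for $i\notin S$.

For $\mu\in[0,1]$, let $a_i(\mu)=s_i+\langle u_0+\mu u_1,x_i\rangle-\mu$. If $i\in S$, this is an integer for every $\mu$. If $i\notin S$, it is an affine function of $\mu$ with slope between $-3/2$ and $-1/2$.

Put $\rho=\alpha^{-2}$, and call $i\notin S$ *close* if $a_i(\mu)$ is at distance less than $\rho$ from $\mathbb{Z}$. Each $i$ is close for a set of $\mu$ consisting of at most two intervals, of total length at most $8\rho$. By examining the endpoints of these intervals, together with $0$ and $1$, we find a $\mu$ for which at most $8\rho m$ indices are close.

For close $i$, let $b_i=\pm\rho$, with the sign pointing away from the integer nearest to $a_i(\mu)$. Let $b_i=0$ otherwise. Lemma 4.2 gives $u_2$ such that $Xu_2$ vanishes on $S$ and
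$$\|Xu_2-b\|_\infty\le4\rho\sqrt{8\rho m/r}\le4\rho\sqrt{8L/\alpha}\le\rho/2.$$
Take $u=u_0+\mu u_1+u_2$. Then $z_i-\mu$ is an integer for $i\in S$, and is at distance at least $\rho/2$ from $\mathbb{Z}$ for $i\notin S$. Also $\|Xu\|_\infty\le3/2+3\rho/2\le2$. $\square$

## 5 The consistent hypothesis finder

We may discard any labels that do not occur in the sample. The algorithm maintains a weight vector $w$, a scale $\sigma$, and a *predictor* $P$, which assigns to each real $z$ a probability distribution $P(\cdot\,|\,z)$ on the labels. The predictor is improved in rounds by fitting its residuals, as in logistic boosting [11].

Fitting residuals has been used for memorization by Bubeck *et al.* [7], who add neurons in each round. Here each round instead alters the same weight vector, at a scale too fine to undo the earlier work.

Let $D=\lceil2\alpha^2\xi_J\rceil$, and note that $\ln D=(1+o(1))L$. We write $[j=\ell]$ for $1$ if $j=\ell$ and $0$ otherwise.

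```
Algorithm STORE

Input:  Points x_1, ..., x_m with labels y_1, ..., y_m.
Output: A multithreshold function consistent with the labels.

w := 0;  σ := 1
P(j|z) := relative frequency of label j, for all j and z
while some label ℓ has ‖c‖ ≥ L^14 √n, where c_i = [y_i = ℓ] − P(ℓ|<w, x_i>) do
    w := w + σ WALK(Xw/σ, c)
    β := 2√(δn)/‖c‖
    P(j|z) := P(j|z) (1 + β ([j = ℓ] − P(ℓ|z)) φ(z/σ)), for all j and z at once
    σ := σ/D
call i doubtful if P(y_i|<w, x_i>) < 3/4
split the doubtful indices of each label into as few sets as possible
    of size at most r/64
for each of these sets S do
    w := w + σ ISOLATE(Xw/σ, S)
    σ := σ/α³
sort the points by <w, x_i>
place a threshold between each two consecutive points with different labels
return w, these thresholds, and the label of the points in each region
```

We call an execution of the body of the while loop a *round*. Let $P_t$ be the predictor after $t$ rounds, and let $\sigma_t=D^{-t}$ be the scale.

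**Lemma 5.1** *Each $P_t(\cdot\,|\,z)$ is a positive probability distribution, and the derivatives of $\ln P_t(j|z)$ and $P_t(j|z)$ with respect to $z$ are at most $1/(\alpha^2\sigma_t)$ in absolute value. The number $T$ of rounds satisfies*
$$T\le\frac{\alpha H(y)\ln2}{(1-12\delta)L}.$$

**Proof:** In every round $\beta J=o(1)$, so the multipliers in the update are positive. The update preserves total mass, because $\sum_jP_t(j|z)\,([j=\ell]-P_t(\ell|z))=0$.

The bound for the derivative of $P_t$ follows from that for $\ln P_t$, which holds when $t=0$. Assume it for $t$. Since $|\varphi|\le J$, $|\varphi'|\le J\xi_J$ and $\beta J\le1/2$,
$$\Big|\frac{d}{dz}\ln P_{t+1}(j|z)\Big|\le\frac1{\alpha^2\sigma_t}+2\beta J\Big(\frac1{\alpha^2\sigma_t}+\frac{\xi_J}{\sigma_t}\Big)\le\frac{2\xi_J}{\sigma_t}\le\frac1{\alpha^2\sigma_{t+1}}.$$

To bound $T$, consider the loss
$$\Psi=-\sum_i\ln P(y_i\,|\,\langle w,x_i\rangle).$$
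This is non-negative, and initially it equals $mH(y)\ln2$. Let $s$ and $s'$ be the values of $Xw$ before and after round $t+1$, and put $\varphi_i=\varphi(s_i'/\sigma_t)$. The decrease in $\Psi$ during the round is
$$\sum_i\ln\frac{P_t(y_i|s_i')}{P_t(y_i|s_i)}+\sum_i\ln(1+\beta c_i'\varphi_i),$$
where $c_i'=[y_i=\ell]-P_t(\ell|s_i')$.

By Lemma 4.1, $|s_i'-s_i|\le2\alpha\sigma_t$. So each term of the first sum is at least $-2/\alpha$, and $|c_i'-c_i|\le2/\alpha$. The decrease is therefore at least
$$\sum_i\ln(1+\beta c_i\varphi_i)-4n.$$
For small $|x|$ we have $\ln(1+x)\ge x-(1+\delta)x^2/2$. Both inequalities of Lemma 4.1, with the value of $\beta$, now show that the decrease is at least
$$2(1-4\delta)\delta Jn-(1+\delta)^2\delta Jn-4n\ \ge\ (1-12\delta)Ln.$$
The bound on $T$ follows. $\square$

So each round shrinks the scale by a factor of about $e^L$ and reduces the loss by about $nL$. This is the same rate of exchange as in the counting bound.

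**Proof of Theorem 2.2:** Choose $\delta\le1/24$ with $25\delta\log_2q\le\epsilon/2$. By Lemma 3.1, we may assume (P1)–(P3), and these do not involve the labels. Since $\ln D=(1+o(1))L$, Lemma 5.1 gives
$$1/\sigma_T=D^T\le2^{(1+25\delta)H(y)\alpha}\le2^{(H(y)+\epsilon/2)\alpha}.\tag{6}$$

When the rounds end, the residual vector $c$ of each label has $\|c\|^2<L^{28}n$. A doubtful index has residual greater than $1/4$ for its own label, so each label has at most $16L^{28}n$ doubtful indices. The number $N$ of sets passed to ISOLATE is therefore $O(L^{29})$.

Put $\gamma=\sigma_T\alpha^{-3N}$. We claim that the final weight vector satisfies
$$|\langle w,x_i\rangle-\langle w,x_j\rangle|\ge\gamma\qquad\text{whenever }y_i\ne y_j.\tag{7}$$

Suppose first that neither index is doubtful, and let $s=Xw$ at the end of the rounds. Then $P_T(y_i|s_i)\ge3/4$ and $P_T(y_i|s_j)\le1/4$. By Lemma 5.1, $|s_i-s_j|\ge\alpha^2\sigma_T/2$. The calls to ISOLATE move each projection by at most $4\sigma_T$ in total, so (7) holds.

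Suppose instead that $i$ is doubtful, and that the set $S$ containing it is processed at scale $\sigma$. Then $j\notin S$, so Lemma 4.3 separates the two projections by at least $\sigma/(2\alpha^2)$. Later calls move each of them by at most $4\sigma/\alpha^3$. Their final distance is thus at least $\sigma/\alpha^3\ge\gamma$, which proves (7).

The final projections all lie in $[-5\alpha,5\alpha]$, because
$$\|Xw\|_\infty\le2\alpha\sum_{t\ge0}D^{-t}+4\le5\alpha.$$
By (7), the output is consistent with the sample, and it has at most $10\alpha/\gamma$ thresholds. Now
$$10\,\alpha^{3N+1}=\exp\big(O((\ln\alpha)^{59})\big)=2^{o(\alpha)},$$
so (6) gives $k\le2^{(H(y)+\epsilon)\alpha}$.

It remains to consider the running time. There are $O(\alpha)$ calls to WALK, each of $n^{14}$ steps, and $O(L^{29})$ linear programs. The predictor is stored as the list of its updates, and is evaluated by running through that list. (If the points fail (P1)–(P3), we stop when a step cannot be performed or these bounds are exceeded.)

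Exact real arithmetic is not needed. The analysis of a step of WALK uses only the norm of $u$, its orthogonality relations, and the stated bounds on $u^TM(d)u$ and $u^TM(d^\omega)u$. Approximate diagonalization and orthogonalization, with polynomially many bits, give a rational $u$ meeting all of these to within $2^{-n}$. No eigenvalue gap is required for this. Each step is analysed from the vector actually stored, so the errors add, and they are absorbed in the error term following (3). Elsewhere, all scales and separations are at least $2^{-O(\alpha)}$, so rounding $c$, $\beta$ and $w$ to multiples of $2^{-n}$ is absorbed by the slack in the inequalities. The algorithm therefore runs in polynomial time in the logarithmic cost model. $\square$

## 6 Some open questions

We have not tried to make the algorithm practical. Its running time is a polynomial of high degree, and the constant $\alpha_0$ given by the proof is very large. In particular, Corollary 2.3 concerns large $k$, and it leaves room for a gap at each fixed $k\ge2$.

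**Question:** Is there a fixed $k$ for which polynomial-time algorithms store fewer random labels per weight than $k$-threshold functions can?

Our procedure consults the whole sample at every step. The procedure of Takiyama [19], in the form given in [1], uses one misclassified example at a time, and changes only the weights and the nearest threshold.

**Question:** Can a procedure of that kind store $\Omega(n\log k)$ random labels in polynomial time?
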